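\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}

\title{\bf Lassoed Trees Beyond Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The highly adaptive lasso and lassoed tree boosting are built for regression functions of bounded sectional variation. Other functions, such as the indicator of a ball, are reached by letting the variation bound grow. We determine what this costs. If a function is approximated with error of order $M^{-\alpha}$ at variation $M$, the best rate along the lasso path is $n^{-\alpha/(3\alpha+1)}$ up to logarithms. The lower bound holds for each such function and for every tuning short of near-interpolation. The ball in $p$ dimensions is learned at rate $n^{-1/(2p+1)}$, and deeper trees do not help. One oblique threshold in two covariates already rules out the $n^{-1/4}$ rate used in causal inference. In contrast, early-stopped lassoed boosting with best-fitting trees of fixed depth learns the ball at rate $n^{-1/(2p)}$ when $p\ge4$, again up to logarithms. Stopping early can therefore be polynomially better than solving the full lasso problem.
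\end{abstract}

\section{Introduction}

A convergence rate for a regression method is a statement about a class of functions, and in applications we rarely know that the truth belongs to the class. This matters most when the rate is used for inference. Standard analyses of efficient causal estimators ask for regressions with L2 error $o_P(n^{-1/4})$ \cite{dml}.

The highly adaptive lasso (HAL) \cite{hal} meets that requirement when the truth has bounded sectional variation. Its rate is then $n^{-1/3}$ up to logarithms in every fixed dimension \cite{bibaut,fang}. Schuler, Li and van der Laan \cite{ltb} carry this rate over to a lasso on regression trees, and use boosting with early stopping to avoid listing all of the trees. They name two functions that their assumption excludes. One is $\cos(1/x)$, which they regard as pathological. The other is the indicator of the unit ball, which they point out can be approximated as well as we like by raising the variation bound. We ask how quickly these functions are actually learned once the bound is tuned, and whether the early-stopped estimator still behaves like the full lasso.

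Existing theory addresses one side of this question. Oracle inequalities turn approximation bounds into upper bounds on the error of the lasso and of greedy algorithms \cite{massart,barron}. Ki and Guntuboyina \cite{ki} study a closely related penalty and caution against expecting accuracy when the truth is poorly approximated. An upper bound cannot show that a guarantee fails, however. Neither can a minimax lower bound, since a particular function may be much easier than its class. The lasso is known to be slow on specially constructed designs \cite{dalalyan,zhang}, and the exact set of functions learned at a given rate (the \emph{maxiset}) is known for thresholding in a wavelet basis \cite{maxiset}. We know of no such description for HAL or for a lasso on trees, whose basis functions are strongly correlated.

Here we give one. For each function with a polynomial approximation rate we find the error at every point of the lasso path short of near-interpolation, up to logarithms. The upper half of this result is what oracle inequalities suggest, and the contribution is the lower half. It shows that the disc is as hard as $\cos(1/x)$ and that the ball in three or more dimensions is harder. We then give a necessary condition for any bounded function to be learned at rate $n^{-1/4}$, show that tuning the tree depth does not repair the rate for the ball, and show that early stopping does improve it.

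\section{Notation and Preliminaries}

We observe $n$ IID copies of $(X,Y)$ with $X\in[0,1]^p$ and $Y=f(X)+\xi$. We write $P$ for the population mean, $P_n$ for the training mean, $\|g\|^2=Pg^2$, $\langle g,h\rangle_n=P_ngh$ and $\|g\|_n^2=P_ng^2$. Throughout we assume that
\begin{itemize}
\item $p$ is fixed and $X$ has a density bounded above and away from zero;
\item $|f|\le1$;
\item given $X$, the noise $\xi$ has mean zero, has variance bounded away from zero, and is uniformly sub-Gaussian.
\end{itemize}
This includes Gaussian noise, as well as binary outcomes with probabilities bounded away from $0$ and $1$. The loss is $Lg=(Y-g(X))^2$, and the excess training loss is
\[
\Delta(g)=P_n(Lg-Lf)=\|g-f\|_n^2-2P_n\xi(g-f).
\]

Let $[g]$ be $g$ truncated to $[-2,2]$. Then
\begin{equation}\label{eq:trunc}
\min(|g-f|,1)\le|[g]-f|\le\min(|g-f|,3).
\end{equation}
Our upper bounds are for truncated fits. By \eqref{eq:trunc}, a lower bound for a truncated fit also holds for the untruncated one.

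Constants $c,C>0$ may change from line to line and do not depend on $n$ or on the variation bound. We write $u\asymp v$ for equality up to constants, $u\lesssim v$ if $u\le(\log n)^Cv$ for large $n$, and $u\approx v$ if $u\lesssim v\lesssim u$. ``With high probability'' means with probability tending to one.

\paragraph*{Sectional Variation}
A \emph{step} is a function $1(c\le x)$, with the inequality holding in every coordinate. A cadlag function has sectional variation $\|g\|_v\le M$ exactly when $g(x)=\int1(c\le x)\,d\mu(c)$ for a signed measure on $[0,1]^p$ of total variation at most $M$ \cite{aistleitner}. Here the norm includes $|g(0)|$, so $\|g\|_\infty\le\|g\|_v$. We call this class $\F(M)$. For smooth $g$ the norm is the sum, over subsets $s$ of the coordinates, of $\int|\partial_sg(x_s,0)|\,dx_s$, where $\partial_s$ differentiates once in each coordinate of $s$. The indicator of a rectangle has norm at most $2^p$.

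\paragraph*{Approximation Error}
We do not assume that $\|f\|_v$ is finite. The truth enters our results through
\[
a(M)=\inf_{g\in\F(M)}\|g-f\|,
\]
which is nonincreasing and at most $1$.

\section{Exhaustive and Early-stopped Lassoed Boosting}\label{sec:algorithm}

Given a collection of basis functions $h_k$, the lasso with \emph{budget} $M$ minimizes $P_nLg$ over $g=\beta_0+\sum_k\beta_kh_k$ with $\sum_{k\ge1}|\beta_k|\le M$. Every solution of the penalized problem solves this problem for some $M$.

The analysis in \cite{ltb} passes from steps (which give HAL) to rectangles to bounded trees. We treat these together. A family of fits $\hat f_M$ is an \emph{exhaustive lasso} if there is a constant $A\ge1$ such that, with high probability, for all $M\ge1$,
\begin{equation}\label{eq:exhaustive}
\|\hat f_M\|_v\le AM\qquad\text{and}\qquad P_nL\hat f_M\le\inf_{g\in\F(M)}P_nLg .
\end{equation}
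The second condition holds whenever the basis contains the steps with knots on the lattice generated by the data, because every step agrees on the sample with one of these or with zero. The first holds with $A=2^{p+D}+3$ if the basis consists of trees of depth at most $D$ with leaf values in $[-1,1]$, because $|\beta_0|\le|P_nY|+M$. When the minimizer is not unique, any choice is allowed.

The \emph{early-stopped} estimator uses only the trees that boosting \cite{friedman} produces. Fix a depth $D$, a learning rate $\nu\in(0,1]$ and an accuracy $\kappa\in(0,1]$.
\begin{enumerate}
\item Start from $f_0=0$.
\item For $k=0,\dots,K-1$, fit a tree $h_{k+1}$ of depth at most $D$ to the residual $r_k=Y-f_k$, with the mean residual in each leaf. We require $\|h_{k+1}\|_n$ to be at least $\kappa$ times the largest value attained by such a tree. Set $f_{k+1}=f_k+\nu h_{k+1}$.
\item Run the lasso on $h_1,\dots,h_K$ with any budget of at least $\nu K$. Call the result $\hat f^{(K)}$.
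\end{enumerate}
The case $\kappa=1$ corresponds to best-fitting trees. We do not claim that greedy recursive partitioning meets the requirement in step 2.

\section{Convergence Rate}

We begin with the error of an exhaustive lasso as a function of its budget, and then state a converse that needs no regularity of $a(M)$. Next we compute $a(M)$ for functions with a jump or a kink. The last two subsections concern the ball and compare two possible remedies, deeper trees and early stopping. All proofs are in the appendix.

\subsection{The Lasso Path}

\begin{theorem}[Error along the lasso path]\label{thm:path}
Suppose $a(M)\asymp M^{-\alpha}$ for $M\ge1$, where $\alpha>0$, and let $\hat f_M$ be an exhaustive lasso. There is a constant $C$ such that, with high probability, simultaneously for all $1\le M\le n/(\log n)^C$,
\[
\|[\hat f_M]-f\|\approx M^{-\alpha}+(M/n)^{1/3}.
\]
In particular, the smallest error over these budgets is $\approx n^{-\alpha/(3\alpha+1)}$.
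\end{theorem}

The bound is simultaneous in $M$, so it applies to a budget chosen by validation, by undersmoothing, or by an oracle that knows $f$.

The reason for the second term is that the lasso cannot reserve its budget for the signal. Giving up half of the budget raises the approximation error by only a constant factor. The other half buys about $M^{2/3}n^{1/3}$ thin strips of height $(M/n)^{1/3}$, placed where the noise happens to be positive, and these lower the training loss by about $(M/n)^{2/3}$. The lasso must do at least as well as this competitor. We show that no function of variation $AM$ that stays much closer to $f$ can correlate with the noise that strongly. Bounding the error of least squares from below by comparing its loss with that of an overfitted competitor is an idea found in \cite{chatterjee,bellec,kur}. To apply it here we need estimates that hold out of sample, along the whole path, and for fits with no fixed sup-norm bound.

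The budgets left out of Theorem~\ref{thm:path} are large enough, up to logarithms, to interpolate the data. For these we can say that the in-sample error is $\gtrsim1$. Indeed, Corollary~\ref{cor:loss} gives $-\Delta(\hat f_M)\gtrsim1$, while $-\Delta(\hat f_M)\le2\|\xi\|_n\|\hat f_M-f\|_n$. We do not determine their out-of-sample error.

\subsection{A Necessary Condition}

For a general function, $a(M)$ may drop abruptly, and the argument above need not apply at every budget. Such drops cannot sustain a better polynomial rate over all sample sizes.

\begin{theorem}[Rates are determined by approximation]\label{thm:converse}
Let $0<\gamma<1/3$, put $\alpha=\gamma/(1-3\gamma)$, and let $\hat f_M$ be an exhaustive lasso.
\begin{enumerate}
\item[(a)] If $a(M)=O(M^{-\alpha})$, the budget $M=n^{1-3\gamma}$ gives $\|[\hat f_M]-f\|\lesssim n^{-\gamma}$ with high probability.
\item[(b)] Suppose that for all large $n$, with probability bounded away from zero, some budget $1\le M\le n/(\log n)^{6p+24}$ gives $\|\hat f_M-f\|\le n^{-\gamma}$. Then $a(M)=O(M^{-\alpha}(\log M)^C)$ for some $C$.
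\end{enumerate}
\end{theorem}

At $\gamma=1/4$ we have $\alpha=1$. The lasso can therefore reach the $n^{-1/4}$ rate only if $f$ is approximated to within $1/M$, up to logarithms, at variation $M$. Any faster power of $M$ is enough for the truncated fit to beat $n^{-1/4}$.

\subsection{Jumps and Kinks}

Write $t_+^d=t^d\,1(t\ge0)$, so that $d=0$ gives a jump and $d=1$ a kink.

\begin{proposition}[Approximation of oblique singularities]\label{prop:edges}
Let $d\ge0$ and $k\ge d+2$ be integers. Let $\varphi$ be a smooth function of $x_1,\dots,x_k$ whose gradient does not vanish at its zeros in $[0,1]^k$. Suppose that all $k$ partial derivatives are nonzero at some zero in $(0,1)^k$. Then $f=\varphi_+^d$ satisfies $a(M)\asymp M^{-\alpha}$ with
\[
\alpha=\frac{2d+1}{2(k-d-1)},\qquad\text{so that}\qquad\frac{\alpha}{3\alpha+1}=\frac{2d+1}{4d+2k+1}.
\]
For $f(x)=\cos(1/x_1)$ we have $a(M)\asymp M^{-1/2}$.
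\end{proposition}

The ball is the case $\varphi=1-|x|^2$, $d=0$, $k=p\ge2$, with rate $n^{-1/(2p+1)}$. Rescaling $f$ or adding a function of finite sectional variation leaves $\alpha$ unchanged. A small oblique jump in an otherwise smooth function thus determines the rate.

\subsection{Deeper Trees}

Lassoed boosting penalizes the weight of a whole tree, however many leaves it has. At fixed depth this changes only the constant in \eqref{eq:exhaustive}. If the depth grows with $n$, then \eqref{eq:exhaustive} no longer applies, and a single tree of weight one can follow the sphere closely. It is natural to hope that this removes the problem.

Let $\hat f_{D,M}$ be the lasso with budget $M$ on all trees of depth at most $D$ with leaf values in $[-1,1]$.

\begin{theorem}[Depth does not improve the rate]\label{thm:depth}
Let $p\ge2$ and $f(x)=1(|x|\le1)$. There is a constant $C$ such that, with high probability, simultaneously for all $D\ge p$ and $M>0$ with $2^DM\le n/(\log n)^C$,
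\[
\|[\hat f_{D,M}]-f\|\ge n^{-1/(2p+1)}(\log n)^{-C}.
\]
\end{theorem}

The obstruction is the same as before. A deep tree can spend some of its leaves on the sphere and the rest on noise. An average of such trees, each fitting the noise in a different place, costs no more than one of them.

\subsection{Early Stopping}

In \cite{ltb} early stopping is a way to save computation, and the aim is to show that it does not lose the rate of the exhaustive lasso. For the ball it gains.

\begin{theorem}[Early stopping improves the rate]\label{thm:early}
Let $p\ge2$, $f(x)=1(|x|\le1)$ and $D\ge2p$. Let $q$ satisfy
\[
q\ge p\qquad\text{and}\qquad q>2+\frac{2}{\kappa(2-\nu)},
\]
and stop after $K=\lceil(n/\log n)^{1-1/q}\rceil$ trees. With high probability,
\[
\|[\hat f^{(K)}]-f\|\le C\left(\frac{\log n}{n}\right)^{1/(2q)}.
\]
The same bound holds for the boosting fit $[f_K]$.
\end{theorem}

This beats the lower bound of Theorem~\ref{thm:depth} by a power of $n$ whenever $q<p+1/2$. With best-fitting trees we may take $q=p$ for every $p\ge4$ and every $\nu<1$. For $p=3$ there is still a polynomial gain when $\nu<2/3$. For $p=2$ the theorem gives no gain.

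The rate $n^{-1/(2p)}$ is familiar from a single optimal tree whose size grows with $n$ \cite{donoho,goswami}. Here the depth is fixed. The early-stopped lasso has $K$ coefficients, so its squared estimation error is of order $K\log n/n$ however large the budget is. It can pay for a sharp boundary without also being offered the many thin strips.

\section{Demonstration}

We now work out what the theory says in some simple cases. The entries below are consequences of the theorems rather than simulations.

\subsection{Rates for Simple Functions}

Table~\ref{tbl:rates} combines Theorem~\ref{thm:path} with Proposition~\ref{prop:edges}. The last row shows that continuity gives no protection: a single hinge in four covariates is learned more slowly than $n^{-1/4}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
$f(x)$ & $\alpha$ & best rate & faster than $n^{-1/4}$\\
\midrule
$\cos(1/x_1)$ & $1/2$ & $n^{-1/5}$ & no\\
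$1(x_1\le x_2)$ & $1/2$ & $n^{-1/5}$ & no\\
$1(|x|\le1)$, $p\ge2$ & $1/(2p-2)$ & $n^{-1/(2p+1)}$ & no\\
$(x_1+x_2+x_3-1)_+/2$ & $3/2$ & $n^{-3/11}$ & yes\\
$(x_1+x_2+x_3+x_4-1)_+/3$ & $3/4$ & $n^{-3/13}$ & no\\
\bottomrule
\end{tabular}
\caption{L2 rates of an optimally tuned, truncated exhaustive lasso. Each rate is both an upper and a lower bound, up to logarithms.}
\label{tbl:rates}
\end{table}

\subsection{A Failure of Root-$n$ Inference}

The $n^{-1/4}$ condition is only sufficient for inference, so we check that its failure can do real harm. Let $Y$ be a binary treatment with propensity score $f(x)=\frac14+\frac12 1(x_1\le x_2)$, so that $P\xi^2=3/16$. Let the outcome follow the partially linear model $Z=\theta Y-\theta f(X)+e$, with $\theta\ne0$ and $e$ an independent standard normal. Then $E[Z\mid X]=0$, and we let the analyst know this.

Fit and tune a truncated exhaustive lasso $\hat f$ for the propensity score. On an independent sample of size $n$, with mean $\tilde P_n$, the residual-on-residual estimator \cite{dml} is
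\[
\hat\theta=\frac{\tilde P_nZ(Y-\hat f)}{\tilde P_n(Y-\hat f)^2}
=\theta\,\frac{3/16}{3/16+\|\hat f-f\|^2}+O_P(n^{-1/2}).
\]
The second equality is Chebyshev's inequality applied to the numerator and denominator given $\hat f$. For every tuning rule in the range of Theorem~\ref{thm:path} we get $|\hat\theta-\theta|\gtrsim n^{-2/5}$ with high probability. Any interval of width $O_P(n^{-1/2})$ around $\hat\theta$ has coverage tending to zero.

\section{Discussion}

We have found the rate at which a lasso on steps, rectangles or trees learns functions of infinite sectional variation. Raising the variation bound does give consistency for the examples above, but each of them is then estimated with the worst-case error $(M/n)^{1/3}$ of the enlarged class. The dimension returns to the exponent through the number of covariates that enter an oblique jump or kink. Treatment rules based on a threshold for a combined score have this form, so the assumption of bounded sectional variation deserves some scrutiny when these methods are used for propensity scores.

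Our results also give a statistical reason to prefer a short list of boosted trees to the full basis. The improvement in Theorem~\ref{thm:early} comes from boosting and stopping, and the final lasso step preserves it. An analysis that works by comparing the early-stopped fit with the exhaustive one cannot detect this improvement.

Several questions remain. We have not identified the logarithmic factors, and we have treated only squared error. A nonlinear link can change the approximation problem considerably, since a steep link applied to an additive function already approximates a ball. Theorem~\ref{thm:early} fixes the number of trees in advance and requires trees of guaranteed accuracy. We do not know whether it holds for greedy recursive partitioning, or whether boosting at fixed depth beats $n^{-1/5}$ for the disc.

\appendix

\section{Lemmas}

Throughout the appendix $n$ is large, $\int$ is the Lebesgue integral, and
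\[
\ell=(\log n)^{p+4},\qquad\omega(V,t)=\sqrt{Vt/n}+V/n .
\]
For nonnegative functions, $\int$ and $P$ agree up to constants.

We use the tensor Haar system, a standard tool for mixed smoothness \cite{hyperbolic}. Choose $J$ with $n\le2^J<2n$. In one dimension, level $-1$ consists of the constant $1$, and level $j\in\{0,\dots,J-1\}$ consists of the $\pm1$-valued Haar functions on dyadic intervals of length $2^{-j}$. A \emph{shape} $s$ assigns a level to each coordinate, so there are $(J+1)^p$ shapes. The products $\chi$ of shape $s$ have disjoint supports of a common volume $v_s$, and $\|\chi\|_v\le4^p$. Put $c_\chi(g)=v_s^{-1}\int g\chi$. The orthogonal projection $\Pi g=\sum_\chi c_\chi(g)\chi$ averages $g$ over grid cubes of side $2^{-J}$.

A step has at most one nonzero coefficient of each shape, and it is at most $1$ in absolute value. Integrating over steps gives the first bound in
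\begin{equation}\label{eq:haar}
\sum_{\chi\text{ of shape }s}|c_\chi(g)|\le\min\Big(\|g\|_v,\ v_s^{-1}\int|g|\Big),
\end{equation}
and the second follows from the disjoint supports. A step differs from its projection by at most $1$, and only on $p$ grid slabs of width $2^{-J}$. Hence for any finite measure $\lambda$,
\begin{equation}\label{eq:slab}
\int|g-\Pi g|\,d\lambda\le p\,\|g\|_v\max_{\text{slabs }S}\lambda(S).
\end{equation}

\begin{lemma}\label{lem:fluct}
Let $\psi$ be a nonrandom $2$-Lipschitz function with $\psi(0)=0$, which may depend on $n$. With high probability, for all $1\le V\le n$ and $g\in\F(V)$,
\[
|P_n\xi(g-f)|+|(P_n-P)\psi(g-f)|\le\ell\,\omega(V,P|g-f|).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be either $\xi$ or an independent random sign. Bernstein's inequality and a union bound give, for each shape,
\[
E\max_\chi|P_n\zeta\chi|\le C\sqrt{\frac{v_s\log n}{n}}+\frac{C\log n}{n},\qquad
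E\max_{\text{slabs }S}P_n|\zeta|1_S\le\frac{C\log n}{n}.
\]
Fix $V$ and $t$, let $\mathcal G=\{g\in\F(V):P|g-f|\le t\}$, and if this is nonempty fix $g_0\in\mathcal G$. Each $g-g_0$ has variation at most $2V$ and $P|g-g_0|\le2t$. Apply \eqref{eq:haar} and \eqref{eq:slab} to it, using $\min(V,t/v_s)\sqrt{v_s}\le\sqrt{Vt}$. Also $\|g_0-f\|^2\le(V+1)t$, so $E|P_n\zeta(g_0-f)|\le C\sqrt{Vt/n}$. Together these give
\[
E\sup_{g\in\mathcal G}|P_n\zeta(g-f)|\le C(\log n)^{p+1}\omega(V,t).
\]
By symmetrization and the contraction inequality \cite[Theorem 4.12]{ledoux}, the expected supremum of $|(P_n-P)\psi(g-f)|$ is at most $8$ times the left side with random signs.

By Markov's inequality, the sum of the two suprema exceeds $\ell\omega(V,t)/8$ with probability at most $C(\log n)^{-3}$. Take a union bound over the $O(\log^2n)$ pairs of powers of two with $1\le V\le2n$ and $1/n\le t\le4n$, and round up. Values $t<1/n$ are covered because $\omega(V,1/n)\le2V/n$.
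\end{proof}

Write $H(g)=P\min\{(g-f)^2,|g-f|\}$. By \eqref{eq:trunc}, $\|[g]-f\|^2\le3H(g)$.

\begin{lemma}\label{lem:upper}
With high probability, for all $1\le V\le n$, $R\ge(V/n)^{1/3}$ and $g\in\F(V)$ with $\Delta(g)\le R^2$, we have $H(g)+\|g-f\|_n^2\le C\ell^2R^2$.
\end{lemma}

\begin{proof}
Let $t=P|g-f|$ and $x=H(g)/R^2$. Lemma~\ref{lem:fluct} with $\psi(u)=\min(u^2,|u|)$ gives
\[
\|g-f\|_n^2\le R^2+2\ell\omega(V,t),\qquad H(g)\le R^2+3\ell\omega(V,t).
\]
Since $t\le\sqrt{H(g)}+H(g)$ and $V/n\le\min(R^3,R^2)$, we have $\omega(V,t)\le R^2(x^{1/4}+x^{1/2}+1)$. The second inequality now forces $x\le C\ell^2$, and the first gives the rest.
\end{proof}

Truncation could in principle hide a large error concentrated in narrow spikes. The next lemma shows that allowing such spikes does not make $f$ much easier to approximate.

\begin{lemma}\label{lem:spikes}
If $g\in\F(V)$ and $g-f=u+z$, then $a(\ell V)^2\le\ell\,(Pu^2+P|z|+V/n)$.
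\end{lemma}

\begin{proof}
We use $\min(x+y,2)^2\le2x^2+4y$ for $x,y\ge0$. Let $b_\chi$ be $c_\chi(g)$ truncated to $[-1,1]$, and put $g'=\sum b_\chi\chi$. By \eqref{eq:haar}, $\|g'\|_v\le4^p(J+1)^pV\le\ell V$. Because $|c_\chi(f)|\le1$,
\[
|b_\chi-c_\chi(f)|\le\min\{|c_\chi(u)|+|c_\chi(z)|,\,2\}.
\]
Orthogonality and \eqref{eq:haar} then give $\int(g'-\Pi f)^2\le2\int u^2+4(J+1)^p\int|z|$. Similarly
\[
|f-\Pi f|\le\min\{|u-\Pi u|+|z-\Pi z|+|g-\Pi g|,\,2\},
\]
so \eqref{eq:slab} gives $\int(f-\Pi f)^2\le2\int u^2+8\int|z|+4pV/n$. Add the two bounds.
\end{proof}

We now build the competitor. Let $Q=[3/4,1]^p$. A \emph{strip} is the part of $Q$ between two thresholds on $x_1$; its indicator is a step or a difference of two steps. Put
\[
W(g)=2\|g-f\|_n^2+2|P_n\xi(g-f)|.
\]
For nonrandom $g$ we have $EW(g)\le C(\|g-f\|^2+1/n)$. So for any nonrandom list of $O(\log n)$ functions, with high probability all of them satisfy
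\begin{equation}\label{eq:W}
W(g)\le(\log n)^2(\|g-f\|^2+1/n).
\end{equation}

\begin{lemma}\label{lem:noise}
With high probability the following holds for every $S\in[n^{-1/10},n]$. There are a power of two $m$, a partition of $Q$ into $m$ strips, a union $U$ of some of these strips, and a number $\tau$ with $c(S/n)^{1/3}\le\tau\le(S/n)^{1/3}$ and $m\tau\le S$, such that
\[
\Delta(g+\tau1_U)\le W(g)-2\tau^2\qquad\text{for every }g.
\]
\end{lemma}

\begin{proof}
Condition on the covariates. With high probability $Q$ contains at least $c_1n$ points, and their first coordinates are distinct. For $m\le c_1n$, cut $Q$ into $m$ strips with at least $c_1n/(2m)$ points each. Let $Z_j$ be the sum of the noise in strip $j$, and let $U$ be the union of the strips with $Z_j>0$. H\"older's inequality gives
\[
E(Z_j)_+=\tfrac12E|Z_j|\ge\frac{(EZ_j^2)^{3/2}}{2(EZ_j^4)^{1/2}}\ge c\sqrt{n/m}.
\]
Thus $P_n\xi1_U=n^{-1}\sum_j(Z_j)_+$ has mean at least $c\sqrt{m/n}$ and variance at most $C/n$. For a small constant $c_0\le\min(c_1,1)$, it is at least $c_0\sqrt{m/n}$ except with probability $C/m$. With high probability this holds for all powers of two $m\in[n^{1/4},c_0n]$.

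Given $S$, take the largest power of two $m\le c_0S^{2/3}n^{1/3}$ and put $\tau=\frac12c_0\sqrt{m/n}$. These satisfy the stated bounds, and $P_n\xi1_U\ge2\tau$. Therefore $\Delta(g+\tau1_U)\le W(g)+2\tau^2-4\tau^2$.
\end{proof}

\begin{corollary}\label{cor:loss}
With high probability, for all $1\le M\le n$,
\[
\inf_{g\in\F(M)}\Delta(g)\le\ell\,a(M/4)^2-c(M/n)^{2/3}.
\]
\end{corollary}

\begin{proof}
Let $M'$ be the power of two in $(M/4,M/2]$. For each such $M'$ fix $g\in\F(M')$ with $\|g-f\|^2\le a(M')^2+1/n$. Apply Lemma~\ref{lem:noise} with $S=M/4$. Then $\|g+\tau1_U\|_v\le M'+2m\tau\le M$, and \eqref{eq:W} gives the claim because $(\log n)^2/n=o(n^{-2/3})$.
\end{proof}

The last lemma says that a training loss this small determines the error.

\begin{lemma}\label{lem:core}
Suppose $a(V)\asymp V^{-\alpha}$, and let $\Lambda$ be a fixed positive power of $\log n$. There is a constant $C$ such that the following holds with high probability. For all $1\le V\le n/(\log n)^C$, every $g\in\F(V)$ with
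\begin{equation}\label{eq:core}
\Delta(g)\le\Lambda V^{-2\alpha}-\Lambda^{-1}(V/n)^{2/3}
\end{equation}
satisfies $\|[g]-f\|\approx V^{-\alpha}+(V/n)^{1/3}$.
\end{lemma}

\begin{proof}
Put $h=g-f$, $w=(V/n)^{1/3}$ and $R=V^{-\alpha}+w$, and define $\theta$ by $\|[g]-f\|=\theta R$. Lemma~\ref{lem:upper}, applied with $\sqrt\Lambda R$, gives $H(g)+\|h\|_n^2\lesssim R^2$. This proves the upper bound.

Splitting according to whether $|h|\le1$ gives $P|h|\le\theta R+H(g)$. Hence
\begin{equation}\label{eq:omega}
\omega(V,P|h|)\le w^{3/2}\sqrt{\theta R}+w^{3/2}\sqrt{H(g)}+w^3\lesssim R^2(\sqrt\theta+\sqrt w).
\end{equation}
We use this to bound each of the two terms of $R$.

\paragraph*{The noise term.} By \eqref{eq:core}, Lemma~\ref{lem:fluct} and \eqref{eq:omega},
\[
\Lambda^{-1}w^2-\Lambda V^{-2\alpha}\le-\Delta(g)\le2P_n\xi h\lesssim R^2(\sqrt\theta+\sqrt w).
\]

\paragraph*{The approximation term.} Let $T\ge1$ be nonrandom. Let $u$ be $h$ truncated to $[-T,T]$, and let $z=h-u$. Then $|u|\le T\min(|h|,1)$, so $\|u\|\le T\theta R$. Also $|z|=(|h|-T)_+\le h^2/T$. Lemma~\ref{lem:fluct} with $\psi(x)=(|x|-T)_+$ gives $P|z|\le\|h\|_n^2/T+\ell\omega(V,P|h|)$. By Lemma~\ref{lem:spikes},
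\[
V^{-2\alpha}\lesssim a(\ell V)^2\lesssim R^2\big(T^2\theta^2+T^{-1}+\sqrt\theta+\sqrt w\big).
\]

Combining the two bounds and dividing by $R^2$, we obtain
\[
1\le(\log n)^{C_1}\big(T^2\theta^2+T^{-1}+\sqrt\theta+\sqrt w\big),
\]
where $C_1$ does not depend on $T$. Take $T=4(\log n)^{C_1}$ and restrict to $V\le n/T^6$, so that $\sqrt w\le1/T$. Then $T^2\theta^2+\sqrt\theta\ge2/T$, which forces $\theta\ge T^{-2}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:path} and \ref{thm:converse}}

\begin{proof}[Proof of Theorem \ref{thm:path}]
By \eqref{eq:exhaustive} and Corollary~\ref{cor:loss}, $\hat f_M$ satisfies \eqref{eq:core} with $V=AM$ and $\Lambda=\ell^2$. Apply Lemma~\ref{lem:core}. The two terms balance at $M=n^{1/(3\alpha+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
For (a), note that $M^{-\alpha}=(M/n)^{1/3}=n^{-\gamma}$, and apply Corollary~\ref{cor:loss} and Lemma~\ref{lem:upper}.

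For (b), we show that an accurate fit must have a small budget, and then use that fit as an approximation to $f$. Let $N$ be large and put
\[
\bar a(N)=\max\{a(N),N^{-\alpha}\},\qquad n=\lfloor N/\bar a(N)^3\rfloor .
\]
Then $N/2\le n\le N^{1+3\alpha}=N^{1/(1-3\gamma)}$. Consequently $\log n\asymp\log N$, and both $a(N)$ and $n^{-\gamma}$ are at most $(N/n)^{1/3}$. Fix a sample on which \eqref{eq:exhaustive}, Lemma~\ref{lem:fluct} and Corollary~\ref{cor:loss} hold and on which some $M\le n/\ell^6$ has $\|\hat f_M-f\|\le n^{-\gamma}$. Such a sample exists by hypothesis.

We claim that $M\le\ell^7N$. Suppose not, and put $w=(M/n)^{1/3}\le\ell^{-2}$ and $t=P|\hat f_M-f|$. Then $\ell a(M/4)^2\le\ell(N/n)^{2/3}=o(w^2)$, so
\[
cw^2\le-\Delta(\hat f_M)\le2P_n\xi(\hat f_M-f)\le C\ell\,(w^{3/2}\sqrt t+w^3).
\]
The last term is $o(w^2)$, so $t\ge cw/\ell^2$. But $t\le n^{-\gamma}\le(N/n)^{1/3}\le w/\ell^{7/3}$, a contradiction.

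Thus $\hat f_M\in\F(N')$ for $N'=N(\log N)^{C_1}$ with a suitable constant $C_1$, and
\[
a(N')\le n^{-\gamma}\le2\big(\bar a(N)^3/N\big)^\gamma .
\]
Since $(3\alpha+1)\gamma=\alpha$, the function $y(N)=N^\alpha\bar a(N)\ge1$ satisfies
\[
y(N')\le2(\log N)^{C_1\alpha}\,y(N)^{3\gamma}.
\]
Start from a large $N_0$ and set $N_{j+1}=N_j'$. Because $3\gamma<1$, induction gives $y(N_j)\le C(\log N_j)^{C_1\alpha/(1-3\gamma)}$. Consecutive $N_j$ differ by a logarithmic factor and $a$ is monotone, so the conclusion extends to all large $M$.
\end{proof}

\section{Proof of Proposition \ref{prop:edges}}

\begin{proof}
It suffices to consider large $M$.

\paragraph*{Upper bound.}
Let $G$ be a smooth function equal to $t_+^d$ for $|t|\ge1$, and let $g=\delta^dG(\varphi/\delta)$. It agrees with $f$ outside $\{|\varphi|\le\delta\}$, a set of volume $O(\delta)$, so $\|g-f\|^2\le C\delta^{2d+1}$. Its derivatives of order $j\le k$ are $O(\delta^{d-j})$ on this set and $O(1)$ elsewhere. The section with all $k$ coordinates therefore contributes $O(\delta^{d+1-k})$ to $\|g\|_v$. So does each smaller section, by the pointwise bound alone, and sections involving other coordinates contribute nothing. Take $\delta=CM^{-1/(k-d-1)}$.

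\paragraph*{Lower bound.}
For any bounded test function $\phi$ and $g\in\F(M)$,
\begin{equation}\label{eq:dual}
\int f\phi\le M\sup_c\Big|\int1(c\le x)\phi(x)\,dx\Big|+C\|\phi\|\,\|f-g\|.
\end{equation}
Let $z_0$ be the distinguished zero and $v=\nabla\varphi(z_0)$. The distribution $\partial_1\cdots\partial_k(v\cdot y)_+^d$ equals $d!\prod_jv_j$ times a derivative of the Dirac mass evaluated at $v\cdot y$, so it is nonzero near the origin. Hence there is a smooth $\Psi$ supported in $(-1,1)^k$ for which $\phi_0=\partial_1\cdots\partial_k\Psi$ satisfies $\int(v\cdot y)_+^d\phi_0(y)\,dy=2$. By dominated convergence,
\[
\int f(z+\delta y)\phi_0(y)\,dy\ge\delta^d
\]
for all zeros $z$ of $\varphi$ near $z_0$ and all small $\delta$. By the implicit function theorem we can choose $\asymp\delta^{1-k}$ such zeros whose cubes $z+(-\delta,\delta)^k$ are disjoint and lie in $[0,1]^k$.

Let $\phi(x)=\sum_z\phi_0((x-z)/\delta)$, a function of the first $k$ coordinates. Then $\int f\phi\ge c\delta^{d+1}$ and $\|\phi\|\le C\sqrt\delta$. The integral of $\phi$ against a step is at most $\delta^k\|\Psi\|_\infty$ in absolute value, because only a cube containing the corner of the step contributes. Taking $\delta=cM^{-1/(k-d-1)}$ with $c$ small in \eqref{eq:dual} gives $\|f-g\|\ge c\delta^{d+1/2}$.

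\paragraph*{The function $\cos(1/x_1)$.}
Write $x$ for $x_1$. The approximation $\cos(1/x)1(x\ge\delta)$ has variation $O(1/\delta)$ and squared error $O(\delta)$. For the lower bound take $\delta=1/(\pi j)$ with $j$ an integer. Let $\phi$ be the derivative of $-x^2\sin(1/x)$ on $(0,\delta]$ and zero elsewhere. Then $\int f\phi=\delta/2+O(\delta^2)$ and $\|\phi\|\le C\sqrt\delta$, and the integral of $\phi$ against any step is at most $\delta^2$ in absolute value. Apply \eqref{eq:dual} with $\delta$ of order $1/M$ and $M\delta\le1/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:depth}}

\begin{proof}
We build the competitor of Lemma~\ref{lem:noise} inside the tree class and then apply Lemma~\ref{lem:core}. Here $\alpha=1/(2p-2)$. Write $\hat f=\hat f_{D,M}$, $N=2^DM$ and $b=\min(2M,1)$. No constant below depends on $D$ or $M$.

\paragraph*{Reductions.}
The values of $\hat f$ lie in an interval of length $2M$, while $f$ takes each of the values $0$ and $1$ with positive probability. Hence
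\begin{equation}\label{eq:range}
\|[\hat f]-f\|\ge c(1-b),
\end{equation}
and we may assume $M\ge1/4$. On the event $|P_nY|\le2$ we have $\hat f\in\F(V)$ with $V=(2^p+3)N$. If $N<8^p$, then $V$ is bounded and $\|[\hat f]-f\|\ge a(V)/(V+1)\ge c$. If $N\ge8^p$ and $D<3p$, then $M\ge1$ and Theorem~\ref{thm:path} applies. So assume $N\ge8^p$ and $j=D-3p\ge0$.

\paragraph*{The competitor.}
Let $\delta$ be the smallest power of $1/2$ with $\delta^{1-p}\le2^jM=8^{-p}N$. Divide the first $p-1$ coordinates into $\delta^{1-p}$ cubes of side $\delta$. Over each cube take the tallest column $\{x_p<t\}$ contained in the ball, and let $G$ be the union of these columns. Points of the ball outside $G$ lie within $\sqrt p\,\delta$ of the sphere, so $\|1_G-f\|^2\le C\delta\le CN^{-2\alpha}$. Note that $G$ does not meet $Q$. Take $m,U,\tau$ from Lemma~\ref{lem:noise} with $S=2^jM/2$. For large $n$ we have $\tau\le1/8\le M/2$. We claim that $b1_G+\tau1_U$ is feasible.

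Call a tree \emph{binary} if its leaf values are $0$ or $1$. Because the intercept is free, a nonnegative combination of binary trees of depth at most $D$ is feasible whenever its total weight is at most $2M$. A dyadic block of at most $2^j$ columns is a binary tree of depth at most $2p+j=D-p$: isolate the block, bisect $j$ times, and cut each column at its height. The part of $U$ in $2^j$ consecutive strips is also such a tree. Therefore $1_G$ is a sum of at most $\max(1,M)$ of these trees, and $\tau1_U$ is a combination of them with total weight $\tau\max(1,m2^{-j})\le M/2$.

If $M\ge1$, the two weights sum to at most $2M$ and the claim follows. If $M<1$, then $1_G$ is a single tree. For each tree $h$ used in $1_U$, the sum $1_G+h$ is a binary tree of depth at most $D$: separate $Q$ from its complement with $p$ splits, then use $h$ on $Q$ and $1_G$ elsewhere. Give each of these sums weight $\tau$. This uses weight at most $M/2\le b$, and we put the remainder of $b$ on $1_G$. The result is $b1_G+\tau1_U$, with total weight $b\le2M$.

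\paragraph*{Conclusion.}
From $b1_G-f=b(1_G-f)-(1-b)f$ we get
\[
W(b1_G)\le2W(1_G)+5(1-b)^2+(P_n\xi f)^2 .
\]
There are $O(\log n)$ possible sets $G$, and $(P_n\xi f)^2\le(\log n)/n$ with high probability. By \eqref{eq:W} and Lemma~\ref{lem:noise},
\[
\Delta(\hat f)\le\ell N^{-2\alpha}+5(1-b)^2-c_1(N/n)^{2/3}.
\]
If $5(1-b)^2\le N^{-2\alpha}+\frac12c_1(N/n)^{2/3}$, then \eqref{eq:core} holds with $\Lambda=\ell^2$ and we apply Lemma~\ref{lem:core}. Otherwise we apply \eqref{eq:range}. In both cases $\|[\hat f]-f\|\gtrsim N^{-\alpha}+(N/n)^{1/3}\ge n^{-1/(2p+1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:early}}

\begin{proof}
We follow the training loss together with the total length of the boosting steps. This is the method of DeVore and Temlyakov \cite{devore}; that pure greedy approximation can be optimal for slowly approximable targets is known from Livshits \cite{livshits}. Put $\eta=(\log n/n)^{1/q}$ and $\beta=q/2-1$. Then $K=\lceil\eta^{1-q}\rceil$, $K\log n/n\le2\eta$ and $\beta\kappa(2-\nu)>1$.

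\paragraph*{Noise and approximation.}
There are at most $(p(n+1))^{2^DK}$ ways for $K$ trees to partition the sample. For each of them, the leaves together with $f$ span a space of dimension at most $2^DK+1$. The sub-Gaussian bound for the projection of the noise and a union bound show that, with high probability,
\begin{equation}\label{eq:span}
|P_n\xi(g-f)|\le C\sqrt\eta\,\|g-f\|_n
\end{equation}
for every sum $g$ of at most $K$ trees of depth at most $D$, with arbitrary leaf values. By Chernoff's inequality we may also assume that, for every dyadic $\delta\ge\eta$, the points within $2\sqrt p\,\delta$ of the sphere have $P_n$-measure at most $C\delta$.

Let $g_\delta$ indicate the union of the dyadic cubes of side $\delta$ contained in the ball, so that $\|g_\delta-f\|_n^2\le C\delta$. Write this set as a disjoint union of maximal dyadic cubes. Those of side $\delta'$ lie within $2\sqrt p\,\delta'$ of the sphere, so there are at most $C(\delta')^{1-p}$ of them. By Cauchy--Schwarz, the empirical norms of their indicators sum to at most $C(\delta')^{1-p/2}$. Each indicator is a tree of depth at most $2p$. Summing over $\delta'\ge\delta$, we see that $g_\delta$ is a sum of at most $C\delta^{1-p}$ trees whose empirical norms total at most $C\delta^{-\beta}$. If $\delta\ge C\eta$, there are at most $K$ of these trees and \eqref{eq:span} applies to $g_\delta$.

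\paragraph*{Training loss.}
Let $\Delta_k=\Delta(f_k)$, $\rho_k=\|h_{k+1}\|_n$ and $b_k=\nu\sum_{i<k}\rho_i$. Since $h_{k+1}$ is an orthogonal projection of $r_k$,
\begin{equation}\label{eq:decrease}
\Delta_{k+1}=\Delta_k-\nu(2-\nu)\rho_k^2,
\end{equation}
and $\Delta_0\le2$ by \eqref{eq:span}. The accuracy requirement gives $|\langle r_k,h\rangle_n|\le\rho_k\|h\|_n/\kappa$ for every tree $h$ of depth at most $D$. Hence
\begin{equation}\label{eq:corr}
\langle r_k,g_\delta-f_k\rangle_n\le\rho_k(b_k+C\delta^{-\beta})/\kappa .
\end{equation}

We claim that $\Delta_K\le C\eta$. Let $B$ be a large constant. We may assume $\Delta_K\ge B\eta$, so that $\Delta_k\ge B\eta$ for all $k\le K$. Then \eqref{eq:span} gives $\|f_k-f\|_n^2=(1+O(B^{-1/2}))\Delta_k$. Let $s$ be a small constant and take the dyadic $\delta\in(s\Delta_k/2,s\Delta_k]$. Expanding $r_k=\xi+f-f_k$,
\begin{align*}
\langle r_k,g_\delta-f_k\rangle_n
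&=\|f_k-f\|_n^2+\langle f-f_k,g_\delta-f\rangle_n+P_n\xi(g_\delta-f)-P_n\xi(f_k-f)\\
&\ge(1-C\sqrt s-CB^{-1/2})\Delta_k .
\end{align*}
Choose $s$ and then $B$ so that $\delta\ge C\eta$ and so that $\lambda=\kappa(1-C\sqrt s-CB^{-1/2})$ satisfies $\beta\lambda(2-\nu)>1$. With \eqref{eq:corr} this gives
\begin{equation}\label{eq:rho}
\rho_k\ge\frac{\lambda\Delta_k}{b_k+C_1\Delta_k^{-\beta}}.
\end{equation}

Choose $C_2$ with $C_1+C_2\le\beta\lambda(2-\nu)C_2$. We show by induction that $b_k\le C_2\Delta_k^{-\beta}$, starting from $b_0=0$. By \eqref{eq:decrease}, \eqref{eq:rho} and the convexity of $x^{-\beta}$,
\[
b_{k+1}-b_k=\frac{\Delta_k-\Delta_{k+1}}{(2-\nu)\rho_k}
\le C_2\beta\Delta_k^{-\beta-1}(\Delta_k-\Delta_{k+1})
\le C_2\big(\Delta_{k+1}^{-\beta}-\Delta_k^{-\beta}\big).
\]
This completes the induction, and so $\rho_k\ge c\Delta_k^{1+\beta}$. Now \eqref{eq:decrease} gives $\Delta_{k+1}\le\Delta_k-c\Delta_k^{q}$, and therefore $\Delta_{k+1}^{1-q}\ge\Delta_k^{1-q}+c$. Thus $\Delta_K\le CK^{-1/(q-1)}\le C\eta$, as claimed.

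\paragraph*{Generalization.}
Let $g$ be either $f_K$ or $\hat f^{(K)}$. Since $f_K$ is feasible for the lasso, $\Delta(g)\le C\eta$ in both cases, and \eqref{eq:span} gives $\|g-f\|_n^2\le C\eta$.

For a class $\mathcal G$ of functions bounded by $3$, Theorem 11.2 of \cite{gyorfi} states that
\[
P\{\exists u\in\mathcal G:\|u\|>2\|u\|_n+\epsilon\}\le3\,E\mathcal N(c\epsilon)\,e^{-cn\epsilon^2},
\]
where $\mathcal N$ is the L2 covering number on a sample of size $2n$ and $c$ is an absolute constant. Let $\mathcal G$ consist of the functions $[g]-f$ with $g$ a sum of $K$ trees. On $2n$ points these sums lie in at most $e^{CK\log n}$ linear spaces of dimension at most $2^DK$. The truncations of each space have covering number at most $(C/\epsilon)^{CK}$ \cite[Theorems 9.4 and 9.5]{gyorfi}. Taking $\epsilon=C\sqrt\eta$ with $C$ large, we conclude that $\|[g]-f\|\le C\sqrt\eta$ with high probability.
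\end{proof}

\end{document}
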